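**A short proof that the NERCOME covariance estimator is asymptotically efficient: new proofs of Theorem 1, Theorem 3, Theorem 5 and Theorem 6 of Lam (2016).**

Claude

*Autonomous unpublished manuscript*

# 1 Setting and Results

The estimator NERCOME of Lam (2016), which builds on the sample splitting of Abadir et al. (2014), takes its eigenvectors from one part of the data and its eigenvalues from the other. Lam's main result, Theorem 5, says that it is asymptotically as good as an ideal estimator that knows the population covariance. We prove this from one leave-one-out identity and the positivity of the Cauchy kernel, citing no result on eigenvectors. Theorems 1, 3 and 6 follow along the way, and we keep Lam's numbering.

Let $p/n\to c\in(0,\infty)$. The assumptions are as follows.

(M$_q$) The data are $y_k=\Sigma^{1/2}\xi_k$, $k\le n$. The entries of the $\xi_k$ are real and i.i.d., with mean 0, variance 1 and $q$th absolute moment bounded uniformly in $n$.

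(H) The $p\times p$ matrix $\Sigma$ is nonrandom. Its eigenvalues lie in a fixed interval $[a,K]\subset(0,\infty)$, and their empirical distribution converges weakly to $H$.

Lam's efficiency proofs use both spectral bounds; see Lemma S.4 and (S.5) in the supplement to that paper. Remark 3 removes them from Theorem 1.

Let $S_N=N^{-1}\sum_{k\le N}y_ky_k^{\mathrm T}$ have eigenvalues $\lambda_i$, orthonormal eigenvectors $u_i$ and empirical spectral distribution $F_N$. Put
$$d_i=u_i^{\mathrm T}\Sigma u_i,\qquad D_N=\sum_i d_iu_iu_i^{\mathrm T}.$$
The ideal estimator is $D_n$. For a split location $m$, let $n_2=n-m$, and take the $u_i$ from $S_m$ without using the remaining data. NERCOME is
$$\widehat\Sigma_m=\sum_i\hat d_iu_iu_i^{\mathrm T},\qquad \hat d_i=\frac1{n_2}\sum_{k>m}(u_i^{\mathrm T}y_k)^2 .$$
Its average over a fixed number $M$ of permutations of the data, chosen independently of the data, is $\widehat\Sigma_{m,M}$. The efficiency loss of $B$ is $EL(B)=1-L(D_n)/L(B)$, where $L$ is the Frobenius loss or the inverse Stein's loss:
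$$\|B-\Sigma\|_F^2\qquad\text{or}\qquad \operatorname{tr}(\Sigma B^{-1})-\log\det(\Sigma B^{-1})-p .$$

We use two classical facts about eigenvalues, which are needed even to state Theorem 1. Let $p/N\to\gamma\in(0,\infty)$.

(E1) Almost surely $F_N$ converges weakly to a distribution $F$ depending only on $(\gamma,H)$. If $s(z)=\int(x-z)^{-1}dF(x)$ and $\underline s(z)=\gamma s(z)-(1-\gamma)/z$, then $z=-1/\underline s+\gamma\int\tau(1+\tau\underline s)^{-1}dH(\tau)$ on $\mathbb C^+$. See Silverstein (1995), and Bai and Zhou (2008) when the law of the entries varies with $n$.

(E2) $F\{0\}=(1-1/\gamma)_+$, and $s$ extends continuously to $\mathbb C^+\cup(0,\infty)$. Thus $F$ has density $\pi^{-1}\operatorname{Im}s$ on $(0,\infty)$. See Silverstein and Choi (1995).

The equation in (E1) prevents $\underline s$ from tending to 0 at a finite point. Hence
$$\beta(z)=\frac1{1-\gamma-\gamma zs(z)}=-\frac1{z\underline s(z)}$$
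is continuous on $\mathbb C^+\cup(0,\infty)$. The shrinkage function of Ledoit and Péché (2011) is $\delta(x)=x|\beta(x)|^2$ for $x>0$. If $\gamma>1$, set $\delta(0)=\lim_{\eta\downarrow0}\{(\gamma-1)\underline s(\mathrm i\eta)\}^{-1}$; otherwise set $\delta(0)=0$.

**Theorem 1** *Assume (M$_{12}$), (H), $p/m\to\gamma\in(0,\infty)$ and $\sum_n n_2^{-3}<\infty$. Almost surely, for all $z\in\mathbb C^+$ and $x\in\mathbb R$,*
$$\frac1p\sum_i\frac{\hat d_i}{\lambda_i-z}\to\frac{\beta(z)-1}{\gamma}=\int\frac{\delta(t)\,dF(t)}{t-z},\qquad \frac1p\sum_{\lambda_i\le x}\hat d_i\to\int_{(-\infty,x]}\delta\,dF .$$
*The same holds with $d_i$ in place of $\hat d_i$.*

**Theorem 3** *Let the i.i.d. data be $y_k=B\xi_k$, where $\xi_k$ has independent standardized entries with bounded 12th moments, and $B$ is nonrandom with $p$ rows. Suppose $\Sigma=BB^{\mathrm T}$ has trace $O(p)$, as in Lam's factor model. If $\sum_n n_2^{-3}<\infty$, then $p^{-1}\sum_i|\hat d_i-d_i|\to0$ almost surely. In particular, replacing $\hat d_i$ by $d_i$ changes each average in Theorem 1 by $o(1)$.*

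Two points in Lam's Theorem 5 must be made precise, because Remark 2 shows that it is false if either is ignored. First, the exclusion of $\Sigma=\sigma^2I$ must hold in the limit, so we take $H$ not to be a point mass. Lam's proof uses this in asserting that the limiting loss is nonzero.

Second, for $c>1$ the estimators depend on the basis chosen in $\ker S_N$. With $\bar d$ the mean of the $d_i$ over $\lambda_i=0$, we ask that each basis used satisfy
$$\frac1p\sum_{\lambda_i=0}(d_i-\bar d)^2\to0\quad\text{almost surely.}\tag{N}$$
This is automatic for $c\le1$, and it holds for every $c$ when the kernel basis is drawn uniformly at random (Remark 1). Lam's proof also requires it, since it follows from equation (S.3) of the supplement at $x=0$.

**Theorem 5** *Assume (M$_{20}$), (H) and (N), with $H$ not a point mass. If $m/n\to1$ and $\sum_n pn_2^{-5}<\infty$, then almost surely*
$$p^{-1}\|\widehat\Sigma_m-D_n\|_F^2\to0,\tag{1.1}$$
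*and $EL(\widehat\Sigma_m)\to0$ for both losses.*

**Theorem 6** *Under the same assumptions, both conclusions hold for $\widehat\Sigma_{m,M}$.*

The difficulty in Theorem 5 is that the ideal loss is nonlinear in the $d_i$. Lam's (S.3) infers the limit of $p^{-1}\sum g(d_i)$, for every continuous $g$, from Ledoit and Péché (2011). Their theorem controls only averages of the $d_i$ over spectral intervals, and it would still hold if the $d_i$ oscillated around $\delta(\lambda_i)$. So this step needs a proof.

The proofs known to me go through local laws. Lin and Pan (2024) use multi-resolvent local laws, and Ding et al. (2024) use the eigenvector moment flow. Both assume moments of all orders and regularity conditions on the spectrum that exclude $c=1$. Nykyforchyn (2026) treats complex data in the bulk. These long arguments control individual $d_i$. Theorem 5 needs only a mean square statement, which Lemma 2.3 obtains at a fixed distance from the real axis.

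The ingredients have earlier sources. The first limit in Lemma 2.2, and its inversion, are due to Ledoit and Péché (2011); Benaych-Georges (2022) gives a short Gaussian proof. Two-resolvent traces like the second one appear in Chen et al. (2011) and Robinson and Latimer (2025). Bounding diagonal matrix elements by a positively weighted sum over all pairs is the idea behind quantum ergodicity (Shnirelman, 1974), used with resolvents by Cipolloni et al. (2021) and Bordenave et al. (2026). The treatment of $\hat d_i-d_i$ is Lam's, with Burkholder's inequality replacing the moment expansions. The contribution here is to combine these into Lemma 2.3 and (1.1), which settles both losses and the averaged estimator together.

# 2 Proof of theorems

Write $\langle A\rangle=p^{-1}\operatorname{tr}A$ and $|A|_2=p^{-1/2}\|A\|_F$. Limits of random quantities are almost sure. For martingale differences $X_j$ and $r\ge2$, the inequalities of Burkholder (1973) and Minkowski give
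$$\Big\|\sum_jX_j\Big\|_{L^r}^2\le C_r\sum_j\|X_j\|_{L^r}^2.\tag{2.1}$$
Two lemmas precede the proof of Theorem 1. The first is standard; compare Bai and Silverstein (1998, Lemma 2.7).

**Lemma 2.1** *Let $r\ge2$, and let the $\xi_k$ have independent standardized entries with bounded moments of order $2r$. For a nonrandom complex matrix $A$,*
$$\|\xi_k^{\mathrm T}A\xi_k-\operatorname{tr}A\|_{L^r}\le C\|A\|_F .$$
*Conditionally on the eigenvectors of $S_m$, also $\|\hat d_i-d_i\|_{L^r}\le Cd_in_2^{-1/2}$.*

*Proof of Lemma 2.1.* By (2.1), $\|v^{\mathrm T}\xi_k\|_{L^{2r}}\le C\|v\|$ for nonrandom $v$. If $\xi_k=(x_j)$, the centered quadratic form is the sum of the martingale differences $A_{jj}(x_j^2-1)+x_j\sum_{l<j}(A_{jl}+A_{lj})x_l$, and (2.1) gives the first bound. For the second, apply (2.1) to the variables $(u_i^{\mathrm T}y_k)^2-d_i$, $k>m$. They are conditionally independent and centered, with $L^r$ norm at most $Cd_i$. □

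**Lemma 2.2** *Assume (M$_{12}$), (H) and $p/N\to\gamma$. Let $S=S_N$ and $R=(S-z)^{-1}$. Almost surely $\langle S\rangle=O(1)$ and, for all $z\in\mathbb C^+$,*
$$\langle\Sigma R\rangle\to\frac{\beta(z)-1}\gamma,\qquad \langle\Sigma R^*\Sigma R\rangle=|\beta(z)|^2\,\frac1p\sum_i\frac{\lambda_id_i}{|\lambda_i-z|^2}+o(1).$$

*Proof of Lemma 2.2.* Fix $z$ and let $R_k=(S-y_ky_k^{\mathrm T}/N-z)^{-1}$. The resolvent identity gives
$$R_ky_k=\beta_kRy_k,\qquad \beta_k=1+y_k^{\mathrm T}R_ky_k/N.\tag{2.2}$$
Let $A$ be $I$, $R$ or $R^*\Sigma R$, and let $A_k$ be the same expression in $R_k$. Then $A_k$ is bounded and independent of $y_k$, and $A-A_k$ has rank at most 2. By Lemma 2.1 with $r=6$, the probability that $|y_k^{\mathrm T}A_ky_k-\operatorname{tr}\Sigma A_k|>\epsilon p$ for some $k$ is $O(p^{-2})$. Borel–Cantelli yields
$$\max_k\big|p^{-1}y_k^{\mathrm T}A_ky_k-\langle\Sigma A\rangle\big|\to0.\tag{2.3}$$
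Thus $\max_k\|y_k\|^2=O(p)$, so $\langle S\rangle=O(1)$. Also $\beta_k=b+o(1)$ uniformly in $k$, where $b=1+\gamma\langle\Sigma R\rangle$ is bounded. Substitute (2.2) into (2.3) and average over $k$:
$$\langle\Sigma R\rangle=b\langle SR\rangle+o(1),\qquad\langle\Sigma R^*\Sigma R\rangle=|b|^2\langle SR^*\Sigma R\rangle+o(1).$$
By (E1), $\langle SR\rangle\to1+zs(z)$. The first relation becomes $b(1-\gamma-\gamma zs(z))\to1$, that is, $b\to\beta(z)$. Both claims follow for this $z$. All the terms are locally Lipschitz in $z$, uniformly in $n$, so a countable dense set of $z$ suffices. □

*Proof of Theorem 1.* In the setting of Lemma 2.2, let $\nu_N$ put mass $d_i/p$ at each $\lambda_i$. Since $aF_N\le\nu_N\le KF_N$, these measures are tight with bounded mass. By Lemma 2.2 they converge weakly to a measure $\nu$ with Stieltjes transform $(\beta-1)/\gamma$, and $aF\le\nu\le KF$. On $(0,\infty)$ its density is
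$$\frac{\operatorname{Im}\beta(x)}{\pi\gamma}=x|\beta(x)|^2\,\frac{\operatorname{Im}s(x)}\pi .$$
Its mass at 0 vanishes if $\gamma\le1$. If $\gamma>1$, that mass is $\lim_{\eta\downarrow0}-\mathrm i\eta\beta(\mathrm i\eta)/\gamma=\delta(0)F\{0\}$. Hence $d\nu=\delta\,dF$.

Since $\operatorname{rank}S_N\le N$, we have $\liminf F_N\{0\}\ge F\{0\}$. The portmanteau theorem for the closed set $\{0\}$, applied to $F_N$, $\nu_N$ and $KF_N-\nu_N$, then gives
$$F_N\{0\}\to F\{0\},\qquad\nu_N\{0\}\to\nu\{0\}.\tag{2.4}$$
As $\nu$ has no atom away from 0, taking $N=m$ proves the theorem for the $d_i$.

Finally, $\sum_id_i=\operatorname{tr}\Sigma$, so Lemma 2.1 and Minkowski's inequality give
$$E\Big(\frac1p\sum_i|\hat d_i-d_i|\Big)^6\le C\langle\Sigma\rangle^6n_2^{-3}.\tag{2.5}$$
By Borel–Cantelli, the same limits hold for the $\hat d_i$. □

*Proof of Theorem 3.* Lemma 2.1 and (2.5) hold unchanged for $y_k=B\xi_k$, and the right side of (2.5) is summable. □

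The next lemma is the main step towards Theorem 5.

**Lemma 2.3** *Assume (M$_{12}$), (H), (N) and $p/N\to\gamma$. Almost surely $p^{-1}\sum_id_i^2\to\int\delta^2dF$ and, for every bounded continuous real $f$,*
$$|D_N-f(S_N)|_2^2\to\int(\delta-f)^2dF .$$

*Proof of Lemma 2.3.* The weak limits of $F_N$ and $\nu_N$ give
$$0\le|D_N-f(S_N)|_2^2=\Big(\frac1p\sum_id_i^2-\int\delta^2dF\Big)+\int(\delta-f)^2dF+o(1).$$
We can take $f$ arbitrarily close to $\delta$ in $L^2(F)$. It is therefore enough to prove $\limsup p^{-1}\sum_id_i^2\le\int\delta^2dF$.

For $\eta>0$ let $e_x(t)=\sqrt{\eta/\pi}\,(x-t-\mathrm i\eta)^{-1}$. Then $|e_x|^2$ is the Cauchy density with center $x$ and scale $\eta$, and by residues
$$\operatorname{Re}\int e_x\overline{e_{x'}}\,dt=\frac{4\eta^2}{(x-x')^2+4\eta^2}\ \ge\ \mathbf 1_{\{x=x'\}}.$$
Let $w:\mathbb R\to[0,1]$ be continuous with compact support in $(0,\infty)$. By Cauchy–Schwarz,
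$$\operatorname{Re}\int w\,e_x\overline{e_{x'}}\,dt\ge w(x)\mathbf 1_{\{x=x'\}}-\epsilon_\eta,\qquad \epsilon_\eta^2=\sup_x\int(w(t)-w(x))^2|e_x(t)|^2dt .$$
Since $w$ is uniformly continuous, $\epsilon_\eta\to0$ as $\eta\to0$.

Put $\sigma_{ij}=u_i^{\mathrm T}\Sigma u_j$, so that $\sum_j\sigma_{ij}^2\le K^2$. Take $(x,x')=(\lambda_i,\lambda_j)$, multiply by $\sigma_{ij}^2/p$ and sum over $i,j$. With $R$ evaluated at $t+\mathrm i\eta$, this gives
$$\frac1p\sum_iw(\lambda_i)d_i^2\le\frac\eta\pi\int w(t)\langle\Sigma R^*\Sigma R\rangle\,dt+K^2\epsilon_\eta.\tag{2.6}$$
Keep $\eta$ fixed and let $n\to\infty$. By Lemma 2.2 and bounded convergence, the first term on the right tends to
$$\int\Big(\int w(t)|\beta(t+\mathrm i\eta)|^2|e_x(t)|^2dt\Big)\,x\,d\nu(x).$$
Now let $\eta\to0$. By continuity of $\beta$, the inner integral tends uniformly to $w(x)|\beta(x)|^2$, read as 0 off the support of $w$. Also $\int x\,d\nu\le K\liminf\langle S_N\rangle<\infty$. Since $x|\beta(x)|^2d\nu=\delta^2dF$ on $(0,\infty)$,
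$$\limsup\frac1p\sum_iw(\lambda_i)d_i^2\le\int_{(0,\infty)}\delta^2dF .$$

By (2.4), the remainder $p^{-1}\sum_{\lambda_i>0}(1-w(\lambda_i))d_i^2$ has upper limit at most $K^2\int_{(0,\infty)}(1-w)\,dF$. This vanishes as $w$ increases to 1 on $(0,\infty)$.

The zero eigenvalues contribute $o(1)$ if $\gamma\le1$, by (2.4). If $\gamma>1$, then by (N) and (2.4) they contribute $\nu_N\{0\}^2/F_N\{0\}+o(1)\to\delta(0)^2F\{0\}$. □

*Proof of Theorem 5.* We first prove (1.1). Lemma 2.1 gives $E\max_i|\hat d_i/d_i-1|^{10}\le Cpn_2^{-5}$, which is summable. Hence $\|\widehat\Sigma_m-D_m\|\to0$ in operator norm.

The functions $f\in C_0(\mathbb R;\mathbb C)$ with $|f(\tfrac mnS_m)-f(S_n)|_2\to0$ form a closed algebra. It contains $(x\pm\mathrm i)^{-1}$, because the corresponding resolvents are bounded and differ by a matrix of rank at most $n_2=o(p)$. By Stone–Weierstrass it is all of $C_0$. Also $f(mx/n)\to f(x)$ uniformly, so $|f(S_m)-f(S_n)|_2\to0$. Lemma 2.3 applies to $N=m$ and $N=n$ with the same $F$ and $\delta$. For real $f\in C_0$ it gives
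$$\limsup|D_m-D_n|_2\le2\|\delta-f\|_{L^2(F)} .$$
The right side can be made arbitrarily small, which proves (1.1).

Next we show that the ideal loss has order $p$. Let $h_j=\int\tau^jdH$. By Lemma 2.3 with $N=n$,
$$|D_n-\Sigma|_2^2=\frac1p\sum_{i\ne j}\sigma_{ij}^2\to\ell:=h_2-\int\delta^2dF,$$
and by bounded convergence the expectation also tends to $\ell$. The commutator $S_n\Sigma-\Sigma S_n$ is an average of $n$ centered i.i.d. matrices. Since $p^{-1}y_1^{\mathrm T}\Sigma^jy_1\to h_{j+1}$ in $L^2$ by Lemma 2.1,
$$\frac1pE\|S_n\Sigma-\Sigma S_n\|_F^2=\frac2{np}E\big\{\|y_1\|^2\|\Sigma y_1\|^2-(y_1^{\mathrm T}\Sigma y_1)^2\big\}\to2c(h_1h_3-h_2^2).$$
This limit is positive because $H$ is not a point mass. The left side equals $p^{-1}E\sum_{i\neq j}\sigma_{ij}^2(\lambda_i-\lambda_j)^2$. By Cauchy–Schwarz and $(\lambda_i-\lambda_j)^4\le\lambda_i^4+\lambda_j^4$, its square is at most
$$E|D_n-\Sigma|_2^2\cdot2K^2E\langle S_n^4\rangle .$$
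Here $E\langle S_n^4\rangle=O(1)$. Indeed, $\operatorname{tr}S_n^4\le(K/n)^4\operatorname{tr}(\sum_k\xi_k\xi_k^{\mathrm T})^4$. A term of the last trace with nonzero mean involves at most four distinct entries, hence at most five row and column indices, so there are $O(n^5)$ such terms. It follows that $\ell>0$.

Finally, $D_n$ and $\widehat\Sigma_m$ eventually lie in the convex set $\mathcal B=\{B:aI/2\le B\le2KI\}$. For either loss and $B,B'\in\mathcal B$,
$$p^{-1}|L(B)-L(B')|\le C|B-B'|_2,\qquad p^{-1}L(B)\ge C^{-1}|B-\Sigma|_2^2.\tag{2.7}$$
The first bound holds because the gradients $2(B-\Sigma)$ and $B^{-1}-B^{-1}\Sigma B^{-1}$ are bounded in operator norm. For the second, the inverse Stein's loss is $\sum_j(\theta_j-1-\log\theta_j)$, where the eigenvalues $\theta_j$ of $B^{-1/2}\Sigma B^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. Each summand is then at least a constant times $(\theta_j-1)^2$, and $\sum_j(\theta_j-1)^2\ge(2K)^{-2}\|B-\Sigma\|_F^2$.

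By (1.1), (2.7) and $\ell>0$, we conclude that $L(\widehat\Sigma_m)/L(D_n)\to1$. □

*Proof of Theorem 6.* Permuting the data changes neither their law nor $S_n$. So each of the $M$ estimators satisfies (1.1) with the same $D_n$ and eventually lies in $\mathcal B$. Both properties pass to the average, and (2.7) applies as before. □

The following remarks concern the hypotheses and are not used above.

**Remark 1** (When (N) holds). For $c\le1$ it follows from (2.4). In general, condition on the data and draw the basis of $\ker S_N$ uniformly. Let $r$ be its dimension and $A$ the compression of $\Sigma-\bar dI$ to it, so that $\operatorname{tr}A=0$. For $g\sim N(0,I_r)$ and $u=g/\|g\|$ we have $r\,u^{\mathrm T}Au=E(g^{\mathrm T}Ag\mid u)$. Jensen's inequality and Lemma 2.1 give $\|d_i-\bar d\|_{L^4}\le Cr^{-1/2}$. The quantity in (N) therefore has second moment $O(p^{-2})$, and Borel–Cantelli applies.

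**Remark 2** (Neither qualification can be dropped). Take Gaussian data and the Frobenius loss.

(i) Let $\Sigma=\operatorname{diag}(1+1/n,1,\dots,1)$, which is never a multiple of $I$. Then $L(D_n)\le\|I-\Sigma\|_F^2=n^{-2}$. But $L(\widehat\Sigma_m)\ge(\hat d_1-d_1)^2$, and $\hat d_1/d_1\sim\chi^2_{n_2}/n_2$. Hence $EL\to1$ in probability.

(ii) Let $p=4n$, and let $\Sigma$ have eigenvalues 1 and 3, each $2n$ times. For any eigenbasis, $L(D_N)=p-\sum_i(d_i-2)^2$. Each eigenspace of $\Sigma$ meets $\ker S_n$ in dimension at least $n$. Including these directions in the basis for $S_n$ gives $L(D_n)\le2n$. For $S_m$, use a uniform kernel basis. As $\sum_i(d_i-2)=0$, we have $|\bar d-2|\le m/(p-m)$, so by Remark 1,
$$\sum_i(d_i-2)^2\le m+\frac{m^2}{p-m}+o(n)\le\frac{4n}3+o(n).$$
Thus $L(\widehat\Sigma_m)\ge L(D_m)\ge8n/3-o(n)$, and $\liminf EL\ge1/4$.

**Remark 3** (Unbounded $\Sigma$). Lam's moment estimate for Theorem 1 allows $\|\Sigma\|=O(p^{1/2})$. Theorem 1 holds under this bound, at continuity points $x$ of the limit, even if only $H$ is confined to $[a,K]$. Fact (E1) persists, since altering $o(p)$ eigenvalues of $\Sigma$ changes $S_N$ by a matrix of rank $o(p)$.

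Put $b_k=1+\operatorname{tr}(\Sigma R_k)/N$. Both $z\beta_k$ and $zb_k$ have imaginary part at least $\operatorname{Im}z$, and
$$\|\Sigma^{1/2}R_k\Sigma^{1/2}\|_F^2\le N\|\Sigma\|\operatorname{Im}b_k/\operatorname{Im}z .$$
Lemma 2.1 gives $\|\beta_k^{-1}-b_k^{-1}\|_{L^6}=O(p^{-1/4})$, so the average of these differences tends to 0 almost surely. By (2.2), $N^{-1}\sum_k\beta_k^{-1}=1-(p/N)\langle SR\rangle\to1/\beta(z)$. Since $b_k=1+\operatorname{tr}(\Sigma R)/N+O(p^{-1/2})$, the first limit in Lemma 2.2 still holds.

Next, (2.1) and Lemma 2.1 bound the conditional $L^6$ norm of $p^{-1}\sum_i(\hat d_i-d_i)/(\lambda_i-z)$ by $Cp^{-1}n_2^{-1/2}\|\Sigma^{1/2}R\Sigma^{1/2}\|_F=O(n_2^{-1/2})$. So both Stieltjes transforms converge to that of $\delta\,dF$. The measures are positive and supported on $[0,\infty)$, so their distribution functions converge at continuity points.
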